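# Exact Marginal MCMC without Factorisation or Perfect Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Bernoulli factory MCMC* runs the ideal marginal Barker chain for a posterior with an intractable likelihood. Known implementations of polynomial cost need a factorising likelihood or perfect samples of a latent variable. We show that a coupled Markov chain for the latent variable, with a known contraction rate, is enough. The key result is that the burn-in bias of such a chain can be removed by a correction that is small with probability one. This yields exact coins for stationary expectations, even where perfect sampling is impossible. For dense latent variable models and doubly intractable models, an exact Barker decision then takes $O(\tau D)$ latent updates, where $\tau$ is a meeting time and $D$ is the oscillation of the complete-data log-likelihood ratio. We prove that this order is optimal. With $n$ observations and the usual step size, $D=O(\sqrt n)$. For contractive single-site samplers, $O(n\log n)$ single-site updates suffice.

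**MSC2020 subject classifications:** Primary 62-08; Secondary 60J22, 65C05

## 1 Introduction to Exact Marginal MCMC

Consider Bayesian inference on a parameter $\theta$ from data $x$, with joint density $\pi(\theta,x)$. Barker's algorithm [2] proposes $\vartheta\sim\kappa(\cdot|\theta)$ and accepts with probability $\alpha_{\mathrm B}=h/(1+h)$, where

$$h=\frac{\kappa(\theta|\vartheta)\,\pi(\vartheta,x)}{\kappa(\vartheta|\theta)\,\pi(\theta,x)} .$$

We call the resulting Markov chain the *marginal chain*, and study two settings in which $h$ cannot be evaluated. In a *dense latent variable model*,

$$\pi(x|\theta)=\int\prod_{i=1}^n\pi(x_i|\theta,\psi)\,\pi(\psi|\theta)\,\mathrm d\psi, \tag{1}$$

where every observation may depend on all of $\psi$. In a *doubly intractable model*, $\pi(x|\theta)=\tilde\pi(x|\theta)/Z(\theta)$ with $Z(\theta)$ unknown.

Most methods for these models give up the marginal chain. Pseudo-marginal algorithms [1] carry a likelihood estimate in the state. They typically cost $O(n^2)$ per iteration, which correlated estimates can reduce in suitable models [7]. Annealed proposals [16] carry the latent variable instead. The exchange algorithm [20] needs perfect samples from the model, and replacing them with MCMC output changes the target [18]. Random truncation removes the bias but produces signed estimates [15, 19].

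Bernoulli factory MCMC [12] keeps the marginal chain by flipping an $\alpha_{\mathrm B}$-coin without computing $h$. In its basic form the cost is exponential in $n$. Stumpf-Fétizon and Gonçalves [24] reduced it to $O(n^2)$, $O(n^{3/2})$ or $O(n)$, depending on the available estimators, when $h$ is a product of independently estimable factors. They single out (1) as the class that their method cannot reach, and for which quadratic pseudo-marginal algorithms remain the leading option.

One could approach (1) through perfect sampling of $\psi$. Polynomial-time perfect samplers exist for some state-space models [5, 8, 17] and for rapidly mixing finite chains [11]. Their guarantees rest on further structure, such as an atom with a known minorisation, explicit envelopes, or enumeration of the state space.

We show that the marginal chain needs neither factorisation nor perfect samples. Our input is a coupled latent-variable sampler, as used in unbiased MCMC [10, 14], together with a bound on its contraction rate. Unbiased MCMC estimators have unbounded range, so they cannot serve as coins. We construct one that is *always* within $\varepsilon$ of the ordinary MCMC output, at a cost logarithmic in $1/\varepsilon$ (Theorem 1). To our knowledge, no such estimator was known. It gives the exact marginal chain (Theorem 2). For fast latent samplers the cost is of order $n^{3/2}$ (Theorem 3), which is optimal (Theorem 5), and of order $n\log n$ under local contraction (Theorem 4).

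The rest of this section recalls our tools and isolates the obstacle. Section 2 constructs the algorithm, Section 3 analyses its cost, and Section 4 verifies the assumptions in two model classes. Proofs are in the appendices.

### 1.1 The 2-coin Algorithm and Linear Factories

A *$p$-coin* is a source of independent Bernoulli($p$) variables. The *2-coin algorithm* [12], with equal weights, repeatedly picks a $p_0$-coin or a $p_1$-coin at random and flips it, until heads appears. The $p_0$-coin wins with odds $p_0/p_1$, and the expected number of loops (ENL) is $2/(p_0+p_1)$. The only other external result we need is the following.

**Lemma 1 (Linear factory; Huber [13, Theorem 1]).** *Let $C>1$ and $\epsilon\in(0,1)$ be known. There is an algorithm that, for every unknown $p\ge0$ with $Cp\le1-\epsilon$, flips a $Cp$-coin using at most $9.5\,C/\epsilon$ flips of a $p$-coin on average.*

Throughout, state spaces are standard Borel, real arithmetic is exact, and each subroutine call uses fresh randomness. Expected costs of nested calls are then bounded by Wald's identity. We write $\pi(f)=\int f\,\mathrm d\pi$.

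### 1.2 The Burn-in Problem

When the densities are positive, both settings have the form

$$h=\pi_0(e^H),\qquad \pi_1(\mathrm d\psi)=h^{-1}e^{H(\psi)}\pi_0(\mathrm d\psi), \tag{2}$$

with $H$ computable.

**Example 1 (Latent variables).** Take $\pi_0=\pi(\psi|x,\theta)$, $\pi_1=\pi(\psi|x,\vartheta)$ and
$$e^{H(\psi)}=\frac{\kappa(\theta|\vartheta)\pi(\vartheta,x,\psi)}{\kappa(\vartheta|\theta)\pi(\theta,x,\psi)}.$$

**Example 2 (Unknown normalising constants).** Let $\psi$ be a synthetic data set. Take $\pi_0=\pi(\psi|\vartheta)$, $\pi_1=\pi(\psi|\theta)$ and
$$e^{H(\psi)}=\frac{\kappa(\theta|\vartheta)\pi(\vartheta)\tilde\pi(x|\vartheta)\tilde\pi(\psi|\theta)}{\kappa(\vartheta|\theta)\pi(\theta)\tilde\pi(x|\theta)\tilde\pi(\psi|\vartheta)}.$$

With $f_0=e^H/(1+e^H)$ and $f_1=1/(1+e^H)$, Bennett's identity [3] reads $\pi_0(f_0)=h\,\pi_1(f_1)$. It therefore suffices to flip coins whose probabilities are stationary expectations.

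A finite MCMC run gives a biased coin. Glynn and Rhee [10] write the bias as a series whose $k$th term vanishes unless two coupled chains are still apart at time $k$. To obtain a bounded estimator, one might select term $k$ with probability $w_k$ and inflate it by $1/w_k$ with a linear factory. The inflation costs order $1/w_k$, so the expected cost is infinite for every choice of weights. A similar divergence affects regenerative perfect samplers [9].

We instead inflate the probability of staying apart by a fixed factor *at every step*. The inflation factors then multiply, while their costs only add.

## 2 Stationary 2-coin Algorithms

Let $P$ be a Markov kernel on $\Psi$ with invariant law $\pi$. A *coupling* of $P$ is a kernel $\bar P$ on pairs $z=(\psi^+,\psi^-)$ under which each coordinate moves by $P$. A *kernel step* is one draw from $P$ or $\bar P$.

**Assumption 1 (Contractive coupling).** We can simulate $P$ and a coupling $\bar P$. We can evaluate a function $V:\Psi^2\to[0,\infty)$ that is $0$ on the diagonal and at least $1$ elsewhere. For known $\gamma\in(0,1)$ and $B\ge1$, and all $z$,

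$$\bar PV(z)\le(1-\gamma)V(z),\qquad V(z')\le B\,V(z)\quad\text{for }\bar P(z,\cdot)\text{-a.e. }z'.$$

We are given a state $\psi_*$ such that $V(\psi',\psi_*)\le B$ for $P(\psi_*,\cdot)$-a.e. $\psi'$.

If the chains meet within $\tau$ steps with probability at least $3/4$ from any pair, and then stay together, the assumption holds for $P^\tau$ with $V=1\{\psi^+\ne\psi^-\}$, $\gamma=3/4$ and $B=1$. Path coupling [4] gives it with $V$ a graph distance. The function $V$ may be unbounded, and $P$ need not be reversible.

### 2.1 Bounded Removal of the Burn-in Bias

Fix $\varepsilon\in(0,1]$ and set

$$\rho=1-\frac\gamma2,\qquad m=\left\lceil\frac4\gamma\log\frac{250B^2}{\gamma^3\varepsilon}\right\rceil,\qquad b=\frac{B\rho^m}{1-\rho}. \tag{3}$$

A *trial* at an off-diagonal pair $z$ draws $z'\sim\bar P(z,\cdot)$ and succeeds with probability $V(z')/\{BV(z)\}$. Let $s(z)$ be its overall success probability.

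**Algorithm 1.** Any abort ends `CORRECT` with no output.

```
function BOOST(z)
    flip a (B/ρ)s(z)-coin, by Lemma 1 applied to trials at z
    if tails: abort
    repeat trials at z until one succeeds, and return its z'

function CORRECT()
    abort with probability 1 − b/ε
    draw k ≥ m with probability (1 − ρ)ρ^(k−m)
    draw ψ' ~ P(ψ*, ·) and set z ← (ψ', ψ*)
    abort with probability 1 − V(z)/B
    repeat k times: z ← BOOST(z)
    abort with probability 1 − 1/V(z)
    return z = (ψ+, ψ−)
```

`BOOST` is related to a device of Lee, Doucet and Łatuszyński [17], who use a linear factory to simulate the residual kernel of a chain with an atom. Here the factory acts on the pair chain, and $P$ needs no atom or minorisation.

**Theorem 1 (Bounded debiasing).** *Under Assumption 1, `CORRECT` is well defined and takes at most one kernel step on average. For every bounded measurable $f$,*

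$$\pi(f)=P^mf(\psi_*)+\varepsilon\,\mathrm E\big[f(\psi^+)-f(\psi^-)\big], \tag{4}$$

*where the difference is $0$ after an abort.*

Thus, for $0\le f\le1$ and $\psi_m\sim P^m(\psi_*,\cdot)$, the estimator $f(\psi_m)+\varepsilon\{f(\psi^+)-f(\psi^-)\}$ is unbiased for $\pi(f)$. It is always within $\varepsilon$ of $f(\psi_m)$, and takes at most $m+1$ steps on average.

### 2.2 The Stationary 2-coin Algorithm

The estimator may still be slightly negative, so we now remove its sign. A related conversion appears in [17, Appendix C]. Suppose that we can flip an $f(\psi)$-coin at any given $\psi$, and that $\sup f\le K\pi(f)$ for a known $K\ge1$. Set $\varepsilon=1/(2K)$.

**Algorithm 2.** `SIGNED` returns 0 in all cases not listed, including aborts.

```
function SIGNED()
    choose at most one of the following branches:
      w.p. 1/2:  draw ψ ~ P^m(ψ*, ·); return +1 if an f(ψ)-coin is heads
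      w.p. ε/2:  run CORRECT;         return +1 if an f(ψ+)-coin is heads
      w.p. ε/2:  run CORRECT;         return −1 if an f(ψ−)-coin is heads

function NEGATIVE()                   # a u-coin, with u unknown
    call SIGNED until it is nonzero; return heads if it is −1

function STATIONARY()
    if SIGNED() = 0: return tails
    flip a 2u-coin, by Lemma 1 applied to NEGATIVE
    return the opposite face
```

**Proposition 1 (Stationary coins).** *Under Assumption 1, `STATIONARY` is a $\pi(f)/2$-coin. It calls `SIGNED` at most 39 times on average.*

**Assumption 2 (Acceptance coins).** For $j=0,1$ we can flip an $f_j(\psi)$-coin at any $\psi$. We have $\pi_0(f_0)=h\,\pi_1(f_1)>0$, and $\sup f_j\le K\pi_j(f_j)$ for a known $K\geq1$.

The *Stationary 2-coin algorithm* (S2C) applies the 2-coin algorithm to the coins $\pi_0(f_0)/2$ and $\pi_1(f_1)/2$. It accepts the proposal if the first coin wins.

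**Theorem 2 (Stationary 2-coin algorithm).** *Suppose that $\pi_0$ and $\pi_1$ have kernels satisfying Assumption 1 with constants $\gamma,B$, and that Assumption 2 holds. Put $a=\pi_0(f_0)+\pi_1(f_1)$. The S2C accepts with probability exactly $\alpha_{\mathrm B}$. On average it uses at most $156/a$ acceptance coins and*

$$\frac{156(m+1)}a=O\!\left(\frac1{a\gamma}\log\frac{2BK}\gamma\right)$$

*further kernel steps.*

No latent state passes from one decision to the next, so the parameter sequence is exactly the marginal chain. The constant $K$ enters only through its logarithm, so an exponentially loose bound costs only a polynomial factor.

## 3 Complexity Analysis

It remains to choose acceptance coins with $a$ bounded below and $\log K$ small. We use annealing [6, 21]. For bounded $H$, let $\pi_\beta\propto e^{\beta H}\pi_0$, $0\le\beta\le1$. Fix $L\ge1$ and kernels $R_0,\dots,R_L$, with $R_t$ reversible for $\pi_{t/L}$. For a path $\xi_0,\dots,\xi_{L-1}$, put

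$$S=\frac1L\sum_{t=0}^{L-1}H(\xi_t).$$

- The $f_0(\psi)$-coin draws $\xi_0\sim R_0(\psi,\cdot)$, then $\xi_t\sim R_t(\xi_{t-1},\cdot)$ for $t=1,\dots,L-1$. It returns heads with probability $e^S/(1+e^S)$.
- The $f_1(\psi)$-coin draws $\xi_{L-1}\sim R_L(\psi,\cdot)$, then $\xi_{t-1}\sim R_t(\xi_t,\cdot)$ for $t=L-1,\dots,1$. It returns heads with probability $1/(1+e^S)$.

By Lemma 2 in Appendix B, these *annealed coins* satisfy $\pi_0(f_0)=h\pi_1(f_1)$. In the next two theorems the implied constants are universal, and couplings need only be simulated at $\beta=0$ and $\beta=1$.

### 3.1 Cost under a Meeting Time Bound

**Theorem 3 (General cost).** *Let $\sup H-\inf H\le D$ for a known $D\ge1$. Suppose that each $\pi_\beta$ has a simulable reversible kernel, with a coupling under which any two chains meet within $\tau$ steps with probability at least $3/4$ and stay together after meeting. If $\tau$ is known, the S2C makes an exact Barker decision with $O(\tau D)$ kernel steps and $O(D)$ evaluations of $H$ on average.*

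No overlap between $\pi_0$ and $\pi_1$ is assumed. The theorem therefore includes models with a large fraction of missing information, where augmented Gibbs samplers mix slowly.

**Remark 1 (Unbounded log-ratios).** Suppose only that Assumption 1 holds for $\pi_0$ and $\pi_1$, and that $\pi_j(|H|)\le D$ for $j=0,1$. Use the coins of Section 1.2. Jensen's inequality gives $\pi_j(f_j)\ge e^{-D}/2$, so $K=2e^D$ is valid. Lemma 2, with $L=1$ and identity kernels, gives $a\ge\frac12e^{-\mathrm{KL}(\pi_0\|\pi_1)}$. The expected number of steps is then

$$O\!\left(e^{\mathrm{KL}(\pi_0\|\pi_1)}\,\gamma^{-1}\{D+\log(2B/\gamma)\}\right),$$

with no need for reversibility or intermediate kernels.

### 3.2 Cost under Local Contraction

The factor $D$ pays for the possibility that the latent chain lingers at an atypical value of $H$. Contractive local samplers make this very unlikely.

**Theorem 4 (Near-linear cost).** *Let $d$ be an integer-valued metric on $\Psi$ of diameter at most $N$, and let $H$ be $\lambda$-Lipschitz. Suppose that each $\pi_\beta$ has a simulable reversible kernel that moves a distance of at most $1$ per step, with a coupling satisfying $\bar Pd\le(1-\gamma)d$. Let $N,\lambda,\gamma$ be known, and put $\sigma^2=\lambda^2/\gamma$. The S2C makes an exact Barker decision with*

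$$O\!\left(\frac1\gamma\Big\{(1+\sigma^2)\log(2+\lambda N)+\log\frac2\gamma\Big\}\right)$$

*kernel steps and $O(1+\sigma^2)$ evaluations of $H$ on average.*

### 3.3 Lower Bounds

A *black-box algorithm* is given a starting state and the constants in the assumptions. It may apply the kernels and couplings to states already obtained, and test those states for equality. It may also evaluate $H$ at them, or flip $f$ at them when the task is a stationary coin. It must terminate almost surely and be exact on every admissible instance. The algorithm of Theorem 3 is of this kind.

**Theorem 5 (Limits of black-box algorithms).** *Let $\tau\ge4$ and $D\ge7$.*

1. *Under the assumptions of Theorem 3, any black-box algorithm for $T$ independent $\alpha_{\mathrm B}$-coins needs at least $T\tau D/32$ kernel steps on average on some instance.*
2. *Under the same assumptions, no black-box algorithm draws a perfect sample from $\pi_0$, whatever its running time.*
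3. *Without coupled steps, no black-box algorithm of finite expected cost flips a $\pi(f)/2$-coin for all $f:\Psi\to[\frac14,\frac34]$ and all reversible $P$ with $\sup_{\psi,\psi'}\|P(\psi,\cdot)-P(\psi',\cdot)\|_{\mathrm{TV}}\le\frac14$.*

So Theorem 3 is optimal up to a constant, even when work is shared between decisions. It cannot be obtained through black-box perfect sampling. Nor can a mixing bound replace the coupling in Proposition 1.

### 3.4 Synthesis

Suppose that the complete-data log-likelihood, or $\log\tilde\pi$ in Example 2, is $O(n)$-Lipschitz in $\theta$ uniformly in $\psi$. Take the usual step size $\|\theta-\vartheta\|=O(n^{-1/2})$.

- With a meeting time bound alone, $D=O(\sqrt n)$. If a kernel step and an evaluation of $H$ cost $O(n)$, a marginal iteration costs $O(\tau n^{3/2})$. This is sub-quadratic whenever $\tau=o(\sqrt n)$. For bounded $\tau$ it matches the general rate obtained in [24] for factorising models with ratio estimators.
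- For contractive single-site samplers with $N=n$, $\gamma\asymp1/n$ and $\lambda=O(\|\theta-\vartheta\|)$, we have $\sigma^2=O(1)$. A marginal iteration then takes $O(n\log n)$ single-site updates, the order of the standard mixing time bound for the latent sampler.

These bounds hold in expectation for each data set and each pair $(\theta,\vartheta)$ satisfying the assumptions. They require neither a correctly specified model nor stationarity of the parameter chain.

## 4 Applications

### 4.1 Application to Dense Latent Fields

In (1), let $\psi=(\psi_1,\dots,\psi_n)$, $n\geq2$, have independent coordinates with a simulable prior $\nu$ on an arbitrary space, not depending on $\theta$. Put $\ell_\theta(\psi)=\sum_i\log\pi(x_i|\theta,\psi)$.

Write $\psi^{j\to y}$ for $\psi$ with coordinate $j$ set to $y$. Let $\Delta_j(\ell)$ be the largest change in $\ell$ caused by changing coordinate $j$. The interaction between two coordinates is measured by

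$$\Delta_{jk}(\ell)=\sup_{y,y'}\Delta_k\big(\psi\mapsto\ell(\psi^{j\to y})-\ell(\psi^{j\to y'})\big).$$

**Proposition 2 (Dense latent fields).** *Suppose that, for known $A$ and $c\in(0,1)$ and all $\theta,\vartheta,k$,*

$$\Delta_k(\ell_\theta)\le A,\qquad\sum_{j\ne k}\Delta_{jk}(\ell_\theta)\le1-c,\qquad\Delta_k(\ell_\theta-\ell_\vartheta)\le A\|\theta-\vartheta\|.$$

*If $\|\theta-\vartheta\|\le\delta/\sqrt n$, an exact Barker decision takes on average $O(1)$ full evaluations of the log-likelihood and $O(n\log n)$ evaluations of single-coordinate changes. The constants depend only on $A,c,\delta$.*

When $x_i$ depends on $\psi_i$ alone, the middle condition is automatic. For a dense example, take logistic regression with predictors $\theta_1+\theta_2\sum_jw_{ij}\psi_j$ and $\psi_j\in[-1,1]$. Let the absolute row and column sums of $(w_{ij})$ be at most $1$, and let $\theta_2^2\le1-c$. Each logistic log-likelihood has first and second derivatives bounded by $1$ and $1/4$. Hence

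$$\Delta_k(\ell_\theta)\le2,\qquad \Delta_{jk}(\ell_\theta)\le\theta_2^2\sum_i|w_{ij}w_{ik}|,\qquad \Delta_k(\ell_\theta-\ell_\vartheta)\le3\|\theta-\vartheta\|_1,$$

and the proposition applies even if every $w_{ij}$ is nonzero. Each update reads one uniformly chosen column. An exact marginal iteration therefore costs $O(\log n)$ passes over the design matrix.

### 4.2 Application to Potts Models

Let $x$ be a configuration of $q$ colours on a graph with $n$ vertices and maximum degree $r<q/2$. For $\theta\ge0$, let $\tilde\pi(x|\theta)=e^{-\theta M(x)}$, where $M$ counts monochromatic edges.

Changing one neighbour moves the conditional law at a vertex by at most $1/(q-r)$ in total variation [23]. Indeed, the law with the smaller normaliser dominates the other on all colours but one, and no colour has probability above $1/(q-r)$.

Maximally coupled random-scan Gibbs updates therefore contract Hamming distance with $\gamma=(q-2r)/\{(q-r)n\}$. Every $\pi_\beta$ in Example 2 is again a Potts law, and $\lambda=r|\theta-\vartheta|$. For fixed $q,r$ and step size $O(n^{-1/2})$, Theorem 4 gives the exact marginal chain at $O(n\log n)$ updates per iteration, uniformly in $\theta$. In comparison, the general bound of [11] for one perfect sample is of order $n^2$.

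## 5 Discussion

We have shown that the exact marginal chain can be run without factorisation whenever the latent conditional has a suitably coupled sampler. The same construction removes perfect sampling from exact inference in doubly intractable models, without introducing signs. Theorem 1 is not specific to Barker's algorithm, and applies wherever a stationary expectation must be estimated without bias and with bounded range.

The main limitation is that the contraction bound must be known, since exactness depends on it. Such bounds are hard to prove for many samplers, and $\tau$ may grow quickly with $n$. Our constants are also large, and we have run no experiments. The results determine the cost of the marginal chain, but they do not show that it outperforms a well-tuned augmented sampler in practice.

## A Proofs of Main Text Results

### A.1 Proof of Theorem 1

For off-diagonal $z$, define the kernel

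$$Q(z,\mathrm dz')=\bar P(z,\mathrm dz')\frac{V(z')}{\rho V(z)} .$$

It puts no mass on the diagonal. Its total mass is $(B/\rho)s(z)\le(1-\gamma)/\rho\le1-\gamma/2$, so Lemma 1 applies with $C=B/\rho\in(1,2B]$ and margin $\gamma/2$. A successful trial has law proportional to $Q(z,\cdot)$. Hence `BOOST` samples from $Q(z,\cdot)$ and aborts with the remaining probability.

The factory uses at most $38B/\gamma$ trials on average. The final loop is entered with probability $(B/\rho)s(z)$ and then takes $1/s(z)$ trials on average. So `BOOST` costs at most $38B/\gamma+2B\le40B/\gamma$, uniformly in $z$.

Since $\mathrm Ek\le m+2/\gamma$, the expected cost of `CORRECT` after its first line is at most

$$G=1+(m+2/\gamma)\,40B/\gamma\le41B\gamma^{-2}(\gamma m+2).$$

We have $b\le2B\gamma^{-1}e^{-\gamma m/2}$, and $(t+2)e^{-t/4}\le3$ for $t\ge0$. By (3),

$$bG\le246B^2\gamma^{-3}e^{-\gamma m/4}\le\varepsilon .$$

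Thus $b/\varepsilon\le1$, and the overall expected cost is at most $1$.

Now put $g(z)=f(\psi^+)-f(\psi^-)$, and let $\zeta$ be the law of $(\psi',\psi_*)$. The function $g$ vanishes on the diagonal, which is absorbing because $\bar PV\le V$. By induction on $k$, off the diagonal,

$$\bar P^kg=\rho^k\,V\,Q^k(g/V).$$

The expectation of $g$ at the output of `CORRECT` is therefore

$$\frac b\varepsilon\sum_{k\ge m}(1-\rho)\rho^{k-m}\int_{V>0}\zeta(\mathrm dz)\frac{V(z)}B\,Q^k(g/V)(z)=\frac1\varepsilon\sum_{k\ge m}\zeta\bar P^kg,$$

and the series converges absolutely. Since $\bar P$ is a coupling, $\zeta\bar P^kg=P^{k+1}f(\psi_*)-P^kf(\psi_*)$, so the series telescopes.

Finally, $|P^kf(\psi_*)-P^kf(\psi)|\le2\|f\|_\infty\min\{1,(1-\gamma)^kV(\psi_*,\psi)\}$. Integrating against $\pi(\mathrm d\psi)$ and using dominated convergence gives $P^kf(\psi_*)\to\pi(f)$. This proves (4). ∎

### A.2 Proof of Proposition 1

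The branch probabilities sum to $1/2+\varepsilon\le1$. Let $p_\pm$ be the probability that `SIGNED` returns $\pm1$. By (4), $p_+-p_-=\pi(f)/2$. Moreover,

$$p_-\le\frac\varepsilon2\sup f\le\frac{\pi(f)}4=\frac{p_+-p_-}2,$$

so $3p_-\le p_+$. If $p_++p_-=0$ the claim is trivial. Otherwise `NEGATIVE` is a coin with $u=p_-/(p_++p_-)\le1/4$, and Lemma 1 gives a $2u$-coin from at most 38 of its flips on average. `STATIONARY` returns heads with probability

$$(p_++p_-)(1-2u)=p_+-p_-=\pi(f)/2 .$$

The factory is reached with probability $p_++p_-$, and each flip of `NEGATIVE` takes $1/(p_++p_-)$ calls on average. The expected total is at most $1+38$. ∎

### A.3 Proof of Theorem 2

By Proposition 1 and Assumption 2, the 2-coin algorithm has odds $h$ and ENL $4/a$. It therefore calls `SIGNED` at most $156/a$ times on average. Each call uses at most one acceptance coin and, by Theorem 1, at most $m+1$ kernel steps on average. ∎

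### A.4 Proof of Theorem 3

Use the annealed coins with $L=\lceil2D\rceil$, where $R_t$ consists of $\tau$ steps of the kernel for $\pi_{t/L}$. Assumption 1 holds for $R_0$ and $R_L$ with $\gamma=3/4$ and $B=1$.

The variable $S$ lies in a fixed interval of length $D$, and the logarithms of $e^S/(1+e^S)$ and $1/(1+e^S)$ are $1$-Lipschitz in $S$. Hence $K=e^D$ is valid and $m=O(D)$. A call of `SIGNED` thus takes $O(\tau D)$ steps and at most $L$ evaluations of $H$. By Theorem 2 and Lemma 2, it remains to bound $J=\log h-\mathrm E_{\mathbb F}S$ by a constant, where $\mathbb F$ is the forward path law started from $\pi_0$.

Write $\|\cdot\|_t$ for the norm of $L^2(\pi_{t/L})$. For bounded centred $\phi$, the coupling gives $\|R_t^k\phi\|_\infty\le2\cdot4^{-k}\|\phi\|_\infty$. Self-adjointness gives $\|R_t\phi\|_t\le\|R_t^k\phi\|_t^{1/k}\|\phi\|_t^{1-1/k}$. Letting $k\to\infty$ shows that $\|R_t\phi\|_t\le\|\phi\|_t/4$.

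Let $u_t$ be the density of $\xi_t$ under $\mathbb F$ with respect to $\pi_{t/L}$. Put

$$v_t=\|u_t-1\|_t,\qquad s_t^2=\mathrm{Var}_{\pi_{t/L}}H,\qquad g_t=\frac{\mathrm d\pi_{(t-1)/L}}{\mathrm d\pi_{t/L}} .$$

Then $u_0=1$, and $u_t=R_t(g_tu_{t-1})$ by reversibility. The function $g_t$ is proportional to $e^{-H/L}$ and is at most $e^{D/L}\le2$. It is therefore a $(2/L)$-Lipschitz function of $H$, so $\|g_t-1\|_t\le2s_t/L$. Also $\|g_t(u_{t-1}-1)\|_t\le\sqrt2\,v_{t-1}$. It follows that

$$v_t\le\tfrac14\big(\sqrt2\,v_{t-1}+2s_t/L\big)\le\tfrac12(v_{t-1}+s_t/L).$$

With all sums over $0\le t<L$, Minkowski's inequality gives $\sum v_t^2\le L^{-2}\sum s_t^2$.

Let $\mu(\beta)=\pi_\beta(H)$. For $\beta\in[t/L,(t+1)/L]$ we have $\pi_{t/L}\le2\pi_\beta$, so $s_t^2\le2\,\mathrm{Var}_{\pi_\beta}H=2\mu'(\beta)$. Hence $L^{-1}\sum s_t^2\le2\{\mu(1)-\mu(0)\}\le2D$. By Cauchy–Schwarz,

$$\Big|\mathrm E_{\mathbb F}S-\frac1L\sum\mu(t/L)\Big|\le\frac1L\sum v_ts_t\le\frac1{L^2}\sum s_t^2\le\frac{2D}L\le1 .$$

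Lemma 3 now gives $J\le1+D/L\le3/2$. ∎

### A.5 Proof of Theorem 4

Assumption 1 holds with $V=d$ and $B=3$, since a coupled step increases a nonzero distance by at most $2$. Use the annealed coins with $L=\lceil1+\sigma^2\rceil$, where $R_t$ consists of $r=\lceil\gamma^{-1}\log(2+\lambda N)\rceil$ steps of the kernel for $\pi_{t/L}$.

By Lemma 4, for every $\psi$, every real $s$, and $\xi\sim R_t(\psi,\cdot)$,

$$\mathrm E\exp\big[s\{H(\xi)-\mu(t/L)\}\big]\le\exp(|s|+s^2\sigma^2/2).$$

Apply this conditionally at each of the $L$ stages, with $s=\pm1/L$. In either direction and from any starting state, we obtain $\mathrm Ee^{\pm(S-\bar\mu)}\le e^{3/2}$. Here $\bar\mu$ is the left Riemann sum of $\mu$ for the forward path, and the right Riemann sum for the backward path.

Lemmas 3 and 4 give $|\bar\mu-\log h|\le\sigma^2/L\le1$. With $C=e^{5/2}$, we conclude that

$$\mathrm Ee^S\le Ch,\qquad\mathrm Ee^{-S}\le C/h .$$

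By Jensen's inequality, for every $\psi$,

$$\frac{\alpha_{\mathrm B}}C\le\frac1{1+C/h}\le f_0(\psi)\le\frac{Ch}{1+Ch}\le C\alpha_{\mathrm B}.$$

In the same way, $(1-\alpha_{\mathrm B})/C\le f_1\le C(1-\alpha_{\mathrm B})$. Thus $K=C^2$ is valid and $a\ge1/C$. In Theorem 2 we then have $m=O(\gamma^{-1}\log(2/\gamma))$, and each acceptance coin takes $Lr$ steps and $L$ evaluations of $H$. ∎

### A.6 Proof of Theorem 5

**Part 1.** Instance I has the single state $0$, with $H(0)=0$, so $h=1$. Instance II has states $\{0,1\}$, starting state $0$, uniform $\pi_0$, $H(0)=0$ and $H(1)=D$. Its kernels redraw the state from $\pi_\beta$ with probability $2/\tau$ and otherwise stay put. Its couplings redraw both chains together. Both instances are admissible, since $(1-2/\tau)^\tau<1/4$.

Let $M$ be the number of kernel steps, and let $\mathcal E$ be the event that at least half of the $T$ coins are tails. Then $\mathrm P_{\mathrm I}(\mathcal E)\ge1/2$. On instance II, tails has probability at most $2e^{-D}$, so $\mathrm P_{\mathrm{II}}(\mathcal E)\le2^T(2e^{-D})^{T/2}$.

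Until state $1$ appears, each step on instance II returns the same answer as on instance I with probability at least $1-2/\tau\ge e^{-4/\tau}$. By Jensen's inequality conditional on $\mathcal E$,

$$\mathrm P_{\mathrm{II}}(\mathcal E)\ge\mathrm E_{\mathrm I}\big[e^{-4M/\tau};\mathcal E\big]\ge\tfrac12\exp(-8\,\mathrm E_{\mathrm I}M/\tau).$$

Hence $8\,\mathrm E_{\mathrm I}M/\tau\ge T(D/2-\tfrac52\log2)\ge TD/4$.

**Part 2.** Modify instance II so that $H=0$ and $\pi_0(0)=\eta$. A sampler that is correct on instance I returns $0$ on the modified instance with probability at least $\mathrm E_{\mathrm I}e^{-4M/\tau}>0$. This bound does not depend on $\eta$, so the sampler is wrong for small $\eta$.

**Part 3.** Let a state consist of a sign $s$ and a label in $[0,1]$, and let the starting sign be $+1$. A step draws a new uniform label, which makes equality tests uninformative. It keeps the sign with probability $r\in[0,1/4]$ and otherwise redraws it uniformly. Set $f=p+\eta s$, so that $\pi(f)=p$.

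Take expectations at $(p,\eta)=(1/2,0)$, where the algorithm's observations do not depend on $r$. Let $O\in\{0,1\}$ be the output, and let $Y_1,\dots,Y_M\in\{\pm1\}$ be the flips. Suppose that flip $i$ is made at a state with sign $s_i$, lying $k_i$ steps from the start. Given the observations, $s_i$ has mean $r^{k_i}$. Put

$$I_k=\mathrm E\Big[O\sum_{i\le M}Y_i1\{k_i=k\}\Big],\qquad\text{so that}\quad\sum_k|I_k|\le\mathrm EM<\infty .$$

We claim that the probability of heads has derivative $2\sum_kr^kI_k$ in $\eta$ and $2\sum_kI_k$ in $p$.

To see this, first perturb only the first $j$ flips. The likelihood ratio is $\prod_{i\le M\wedge j}(1+2\eta s_iY_i)$, so the derivative is $2\,\mathrm E[O\sum_{i\le M\wedge j}s_iY_i]$. The Kullback–Leibler divergence of this law from the fully perturbed law is at most $O(\eta^2)(1+2|\eta|)^j\,\mathrm E(M-j)_+$. By Pinsker's inequality, the two difference quotients differ by $O(\{\mathrm E(M-j)_+\}^{1/2})$ as $\eta\to0$. Letting $j\to\infty$ proves the first formula. Replacing every $s_i$ by $1$ proves the second.

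Exactness requires $\sum_kr^kI_k=0$ for all $r\in[0,1/4]$, so every $I_k$ vanishes. It also requires $2\sum_kI_k=1/2$, a contradiction. ∎

### A.7 Proof of Proposition 2

The log-density $\ell=(1-\beta)\ell_\theta+\beta\ell_\vartheta$ of $\pi_\beta$ inherits the first two conditions. Fix a reference value $o$. A random-scan Gibbs update picks $j$ uniformly, then proposes $y\sim\nu$ until acceptance, with acceptance probability

$$g_\psi(y)=\exp\{\ell(\psi^{j\to y})-\ell(\psi^{j\to o})-A\}\in[e^{-2A},1].$$

The kernel is reversible and needs at most $e^{2A}$ proposals on average.

Couple the updates from $\psi$ and $\psi'$ by using the same site, proposals and uniforms. We have $|\log g_\psi-\log g_{\psi'}|\le\eta_j$, where $\eta_j$ is the sum of $\Delta_{jk}(\ell)$ over the sites $k\ne j$ with $\psi_k\ne\psi'_k$. At the first proposal accepted by either chain, both accept with probability

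$$\frac{\nu(g_\psi\wedge g_{\psi'})}{\nu(g_\psi\vee g_{\psi'})}\ge e^{-\eta_j}\ge1-\eta_j .$$

For the Hamming distance $d$, this gives

$$\bar Pd\le d-\frac dn+\frac1n\sum_j\eta_j\le\Big(1-\frac cn\Big)d .$$

Apply Theorem 4 with $N=n$, $\gamma=c/n$ and $\lambda=A\delta/\sqrt n$, so that $\sigma^2=A^2\delta^2/c$. ∎

## B Further Lemmas

These lemmas are standard, and we include proofs for completeness. The first is a form of the Bennett–Crooks identity [3, 6]. The last is the usual concentration bound for contractive chains, as in [22].

**Lemma 2 (Annealed coins).** *Let $\mathbb F$ be the law of the forward path when $\psi\sim\pi_0$, and put $J=\log h-\mathrm E_{\mathbb F}S$. Then $\pi_0(f_0)=h\,\pi_1(f_1)$ and $a\ge e^{-J}/2$.*

*Proof.* Let $\mathbb B$ be the law of the backward path when $\psi\sim\pi_1$. The measure $e^{H/L}\pi_{t/L}$ is a constant multiple of $\pi_{(t+1)/L}$, and these constants multiply to $h$. Alternating this fact with detailed balance for $R_1,\dots,R_{L-1}$ gives $e^S\,\mathrm d\mathbb F=h\,\mathrm d\mathbb B$. Integrating $1/(1+e^S)$ proves the identity.

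Put $w=e^S/h$, so that $\mathrm E_{\mathbb F}w=1$. Two applications of Jensen's inequality give

$$a=\mathrm E_{\mathbb F}\frac{(1+h)w}{1+hw}\ge\mathrm E_{\mathbb F}\frac w{1+w}\ge\exp\{-J-\mathrm E_{\mathbb F}\log(1+w)\}\ge\frac{e^{-J}}2 .\qquad∎$$

**Lemma 3 (Path identity).** *Let $H$ be bounded and $\mu(\beta)=\pi_\beta(H)$. Then $\mu'(\beta)=\mathrm{Var}_{\pi_\beta}H$. The left and right Riemann sums of $\mu$ on $[0,1]$ with mesh $1/L$ are within $\{\mu(1)-\mu(0)\}/L$ of $\log h$.*

*Proof.* The first two derivatives of $\beta\mapsto\log\pi_0(e^{\beta H})$ are $\mu(\beta)$ and $\mathrm{Var}_{\pi_\beta}H$. Thus $\log h=\int_0^1\mu$, and $\mu$ is nondecreasing. ∎

**Lemma 4 (Concentration).** *In the setting of Theorem 4, let $(X_j)$ be the chain for $\pi_\beta$ started at any fixed state. For all $r\geq1$ and real $s$,*

$$|\mathrm EH(X_r)-\mu(\beta)|\le\lambda N(1-\gamma)^r,\qquad\mathrm Ee^{s\{H(X_r)-\mathrm EH(X_r)\}}\le e^{s^2\sigma^2/2}.$$

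*Moreover, $\mathrm{Var}_{\pi_\beta}H\le\sigma^2$.*

*Proof.* Contraction makes $P^kH$ Lipschitz with constant $\lambda(1-\gamma)^k$, which gives the first bound. The sequence $P^{r-j}H(X_j)$, $0\le j\le r$, is a martingale. Given $X_{j-1}$, its $j$th term lies in an interval of length $2\lambda(1-\gamma)^{r-j}$. Hoeffding's lemma and $\sum_k(1-\gamma)^{2k}\le1/\gamma$ give the second bound, and hence $\mathrm{Var}\,H(X_r)\le\sigma^2$. The law of $X_r$ is within $N(1-\gamma)^r$ of $\pi_\beta$ in total variation and $H$ is bounded, so letting $r\to\infty$ gives the last claim. ∎
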